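# Tight Approximation Guarantees for Adaptive Seed Minimization without Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive seed minimization asks for the fewest seeds, chosen one at a time after observing the earlier cascades, that activate $\eta$ nodes of a social network. Its known guarantees require ranking nodes by *truncated* spread, which Tang et al. (SIGMOD 2019) estimate using reverse reachable sets with about $n/\eta$ roots. Ranking nodes by ordinary expected spread needs only one root, but has been regarded as a heuristic.

We determine what the extra roots buy under the independent cascade model with unit seed costs. On every network, the one-root greedy policy uses at most $\mathrm{OPT}\,(1+\ln(\eta/\mathrm{OPT}))+\sqrt{2\eta/\pi}+2$ seeds in expectation. Its worst-case approximation ratio is $\sqrt{2\eta/\pi}+O(\ln\eta)$, so the constant is sharp. With a fraction $\lambda\in(0,1]$ of the usual number of roots, the ratio is $\Theta(\ln\eta+\min\{1/\lambda,\sqrt\eta\})$. For fixed $\lambda$ it is $(1+o(1))\frac{\lambda}{1-e^{-\lambda}}\ln\eta$.

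## 1 Introduction

An advertiser who gives away free samples often has a target audience size $\eta$ and wants to reach it cheaply. Since word of mouth is random, it is natural to give out one sample at a time, watch its effect, and stop when the target is met. This is *adaptive seed minimization* (ASM).

Vaswani and Lakshmanan [2] proposed to seed, in each round, a node of largest expected spread. Tang et al. [1] pointed out a defect of this rule: a large expectation may come from rare cascades that overshoot the target, and overshoot is worthless. They therefore truncate the spread at the current shortfall. To estimate the truncated spread, they replace the reverse reachable (RR) sets of Borgs et al. [6] by multi-root (mRR) sets. They regard the untruncated rule as having no nontrivial guarantee, although in their experiments it uses almost the same number of seeds as their algorithm.

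This raises a quantitative question. *How many seeds can be lost by using fewer roots, or just one?* For arbitrary random rewards, maximizing the untruncated mean can be as bad as gaining one unit per round. We show that cascades cannot behave in this way, because every node that a cascade reaches could itself have been seeded. A single lucky edge is therefore worth no more than the best seed. A best seed that usually fails must depend on many lucky edges, and each lucky edge activates a node that counts towards $\eta$.

Our contributions, all for the independent cascade model with unit costs, are as follows.

- **An additive guarantee without truncation.** The one-root policy meets the logarithmic bound familiar from set cover, up to $\sqrt{2\eta/\pi}+2$ additional seeds. This term does not depend on the size of the network, and the policy uses $\eta$ only to decide when to stop.
- **A matching instance.** The constant $\sqrt{2/\pi}$ is attained by a star beside a large clique, with the edge probabilities $1/\mathrm{indeg}$ used in the experiments of [1].
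- **The dependence on the number of roots.** We find the order of the worst-case ratio over the whole range from one root to the number used in [1]. The latter has ratio $(\frac{e}{e-1}+o(1))\ln\eta$. Dividing the number of roots by $\sqrt{\ln\eta}$ improves it to at most $\ln\eta+O(\sqrt{\ln\eta})$.
- **A stronger benchmark.** If $k$ seeds reach $\eta$ nodes merely *in expectation*, the one-root policy reaches $\eta$ nodes with certainty using $O(k\ln\eta+\sqrt\eta)$ seeds in expectation. No policy can avoid the second term.

## 2 Preliminaries

Table 1 collects the main notation. Throughout, $\eta$ is an integer with $2\le\eta\le n$.

**Table 1: Frequently used notation.**

| Notation | Description |
|---|---|
| $G_i,\ n_i,\ \eta_i$ | residual graph, its number of nodes, and the shortfall before round $i$ |
| $I_i(v)$ | random spread of $v$ in $G_i$ |
| $\Delta_i$ | $\max_v \mathbb E\min\{I_i(v),\eta_i\}$ |
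| $s_i,\ X_i$ | seed of round $i$, and the number of nodes it activates |
| $N$ | round in which the target is reached |
| $\Lambda(k)$ | $k(1+\ln(\eta/k))=\int_0^1\min\{\eta,k/y\}\,dy$, for $0<k\le\eta$ |
| $c_\lambda$ | $(1-e^{-\lambda})/\lambda$, with $c_0=1$ |

### 2.1 Influence Propagation and Realization

Let $G$ be a directed graph on $n$ nodes. In the independent cascade model [7], each edge is *live* with a given probability, independently of the others. The set of live edges is the *realization*. A seed activates itself and all nodes reachable from it along live edges, and its *spread* is the number of these nodes.

### 2.2 Adaptive Seed Minimization

A *policy*, possibly randomized, seeds one inactive node per round until it decides to stop. After each round it observes the activated nodes and the states of their outgoing edges. It is *feasible* if it always activates at least $\eta$ nodes. We write $\mathrm{OPT}$ for the least expected number of seeds of a feasible policy, so $1\le\mathrm{OPT}\le\eta$.

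The nodes that are inactive before round $i$ induce the residual graph $G_i$, and the shortfall is $\eta_i=\eta-(n-n_i)$. Given the history, the edges of $G_i$ are still independent and have their original probabilities.

### 2.3 Existing Solutions

For the policy that maximizes the expected truncated spread, Golovin and Krause [3] give the ratio $(1+\ln\eta)^2$. Esfandiari et al. [4] bound its cost by $(\mathrm{OPT}+1)\ln(n\eta)+1$, and Al-Thani et al. [5] give the ratio $4(1+\ln\eta)$. The algorithm of Tang et al. [1] implements this policy with mRR sets, and its analysis loses a further factor $e/(e-1)$ apart from sampling error. Tang et al. also derive a $(1-\xi)\ln\eta$ hardness bound, for every $\xi>0$, from that of set cover.

None of these upper bounds applies to the untruncated rule. The example against it in [1] has $\eta=2$ and ratio $1.25$. The next example turns out to be asymptotically the worst.

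**Example 2.1.** Take the disjoint union of an undirected star on $\eta$ nodes and a very large clique, and give each directed edge $(u,v)$ probability $1/\mathrm{indeg}(v)$. The center activates the whole star, so $\mathrm{OPT}=1$. A cascade in the clique resembles a critical branching process, which has a huge mean but usually dies quickly. The untruncated rule thus keeps seeding the clique. As the clique grows, its expected number of seeds tends to

$$D(\eta):=1+\sum_{j=1}^{\eta-1}\frac{j^je^{-j}}{j!}.$$

This is verified in the proof of Theorem 3.5. Stirling's formula gives, for $m\ge1$,

$$\tfrac13\sqrt m\le D(m)\le 1+\sqrt{2m/\pi},\qquad D(m)=\sqrt{2m/\pi}+O(1).\tag{1}$$

## 3 Our Solution

### 3.1 Algorithmic Framework

We keep the select-and-observe loop of [1] and make the number of roots a parameter. For $\lambda\in[0,1]$, put

$$\kappa_i=\max\{1,\lambda n_i/\eta_i\}.$$

To draw an mRR set in round $i$, first round $\kappa_i$ to an adjacent integer at random, preserving its mean. Choose that many distinct roots uniformly from $G_i$. Then collect the nodes that reach some root in a fresh realization of $G_i$.

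The *score* $F_i(v)$ is $n_i/\kappa_i$ times the probability that this set contains $v$. Let $M_i=\max_vF_i(v)$.

> **Algorithm 1: $(\lambda,\alpha)$-greedy policy, for $0<\alpha\le1$.** While fewer than $\eta$ nodes are active:
>
> 1. Choose $s_i$, possibly at random, so that $\mathbb E[F_i(s_i)\mid\text{history}]\ge\alpha M_i$.
> 2. Seed $s_i$, observe its cascade, and delete the activated nodes.

The policy is *exact* if $\alpha=1$. The choice $\lambda=1$ gives the mRR sets of [1]. The choice $\lambda=0$ gives ordinary RR sets, for which $F_i(v)=\mathbb E I_i(v)$.

Every node lies in an mRR set with probability at least $1/n$. Hence, by Chernoff bounds, taking the most frequent node in $O(n\varepsilon^{-2}\ln(n/\varepsilon))$ sets achieves $\alpha=1-\varepsilon$. Any faster routine that satisfies Step 1 may be used instead.

**Theorem 3.1.** *On every network, every $(\lambda,\alpha)$-greedy policy satisfies*

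$$\mathbb E N\le\frac1\alpha\left(\frac{\Lambda(\mathrm{OPT})}{c_\lambda}+\min\left\{1+D(\eta),\ \frac{4\,\mathrm{OPT}}{1-e^{-\lambda}}\right\}\right),$$

*where the last fraction is infinite for $\lambda=0$. In particular, the exact one-root policy satisfies*

$$\mathbb E N\le \mathrm{OPT}\left(1+\ln\frac{\eta}{\mathrm{OPT}}\right)+\sqrt{\frac{2\eta}{\pi}}+2.$$

For example, the exact one-root policy has ratio at most $\frac12\ln\eta+4$ whenever $\mathrm{OPT}\ge\sqrt\eta$. The proofs of all results in the main text appear in Appendix B.

### 3.2 Multi-Root Scores

Let $f_i(x)$ be $n_i/\kappa_i$ times the probability that the roots meet a fixed set of $x$ nodes. Then $F_i(v)=\mathbb E f_i(I_i(v))$. The next lemma extends the estimate of [1] to general $\lambda$.

**Lemma 3.2.** *The function $f_i$ is nondecreasing and subadditive, and*

$$c_\lambda\min\{x,\eta_i\}\le f_i(x)\le x.$$

*Consequently $M_i\ge c_\lambda\Delta_i$. If $\lambda>0$, then also $f_i\le\eta_i/\lambda$.*

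### 3.3 Theoretical Analysis

Charge the price $1/M_i$ to each node activated in round $i$. For the exact one-root policy, a round collects one unit in expectation, which pays for its seed. The difficulty is that almost all of this expectation may come from overshoot in the last round. Our main lemma bounds the deficit that remains when the last round is discarded.

**Lemma 3.3.** *Every $(\lambda,\alpha)$-greedy policy satisfies*

$$\alpha\,\mathbb E N\le \mathbb E\sum_{i<N}\frac{X_i}{M_i}+1+D(\eta).$$

The proof reveals cascades one edge at a time. In units of $M_i$, the conditional expected score is a martingale that rises only when a node is activated, and then by at most one. We join these martingales across rounds and compare the result with a compensated Poisson process.

The prices themselves are controlled by the optimum.

**Lemma 3.4.** *Every policy that runs until the target is reached satisfies*

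$$\mathbb E\sum_{i<N}\frac{X_i}{\Delta_i}\le\Lambda(\mathrm{OPT})\qquad\text{and}\qquad \mathbb E\max_{i\le N}\frac{\eta_i}{\Delta_i}\le4\,\mathrm{OPT}.$$

The first bound adapts the threshold argument of [4]. The second adapts the use of non-completion probabilities in [5].

### 3.4 Tightness

Let $\rho_\lambda(\eta)$ be the supremum of $\mathbb EN/\mathrm{OPT}$ over all networks and all exact greedy policies with parameter $\lambda$. Each term of Theorem 3.1 reflects a real loss.

**Theorem 3.5.**

1. *We have $D(\eta)\le\rho_0(\eta)\le D(\eta)+\ln\eta+2$. Hence $\rho_0(\eta)=\sqrt{2\eta/\pi}+O(\ln\eta)$.*
2. *Uniformly over $\lambda\in(0,1]$, we have $\rho_\lambda(\eta)=\Theta(\ln\eta+\min\{1/\lambda,\sqrt\eta\})$.*
3. *For fixed $\lambda\in(0,1]$ and $\eta\to\infty$, we have $\rho_\lambda(\eta)=(1+o(1))\frac{\lambda}{1-e^{-\lambda}}\ln\eta$.*

**Remark.** By part 3, the factor $e/(e-1)$ in [1] is lost by the selection rule itself. Since $1/c_\lambda\le1+\lambda$, Theorem 3.1 gives $\rho_\lambda(\eta)\le(1+\lambda)(1+\ln\eta+4/\lambda)$. At $\lambda=1/\sqrt{\ln\eta}$ this is $\ln\eta+O(\sqrt{\ln\eta})$. For large $\eta$, using fewer roots therefore gives a strictly better worst-case ratio.

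## 4 Extensions

Non-adaptive seed minimization [8] asks only for an *expected* spread of $\eta$. Such a solution receives full credit for overshoot and is not feasible for ASM in general, so Theorem 3.1 says nothing about it. The one-root policy competes with it nonetheless.

**Theorem 4.1.** *Suppose that some policy, adaptive or not, has expected spread at least $\eta$ and uses $k\le\eta$ seeds in expectation. For every $\varepsilon\in(0,1]$, the exact one-root policy satisfies*

$$\mathbb EN\le(1+\varepsilon)\Lambda(k)+\left(1+\ln\frac4\varepsilon\right)\left(k+\frac{\sqrt\eta}2\right)+2\sqrt\eta+2.$$

*In particular, $\mathbb EN=O(k\ln\eta+\sqrt\eta)$.*

**Remark.** Every feasible policy needs a term of order $\sqrt\eta$ here. Consider an out-star with $2(\eta-1)$ leaves and edge probability $1/2$. Its center has expected spread $\eta$, so $k=1$ is possible. If $Y$ edges are live, a feasible policy must seed at least $(\eta-1-Y)^+$ leaves, and this has mean $\Omega(\sqrt\eta)$.

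## 5 Additional Related Work

The exponent $1/2$ is familiar from percolation. Aizenman and Barsky [9] prove the corresponding mean-field bound for critical clusters. Fluctuation estimates for the edges of an explored cluster go back to Aizenman, Kesten and Newman [10]. Aldous [11] encodes the components of a critical random graph as excursions of an exploration walk above its running minimum. Lemma 3.3 draws on these ideas, with the greedy choice of the seed taking the place of symmetry of the graph.

Within influence maximization, Sadeh, Cohen and Kaplan [12] bound the variance of the spread in terms of the number of diffusion steps and the largest individual influence, in order to bound sample complexity. De Azevedo and Hennebelle [13] bound adaptivity gaps using percolation inequalities and the depletion of influential nodes. We are not aware of an earlier sublinear ratio for the untruncated rule in ASM.

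## 6 Conclusion

Under independent cascades, dropping truncation adds at most $\sqrt{2\eta/\pi}+2$ seeds to the logarithmic guarantee of the greedy policy. The leading constant is sharp, and critical cascades attain it. Additional roots reduce this term but raise the coefficient of $\ln\eta$. These are worst-case statements, and they do not assert that two greedy rules perform alike on a given network.

## References

[1] J. Tang, K. Huang, X. Xiao, L. V. S. Lakshmanan, X. Tang, A. Sun, A. Lim. Efficient approximation algorithms for adaptive seed minimization. SIGMOD 2019. arXiv:1907.09668.

[2] S. Vaswani, L. V. S. Lakshmanan. Adaptive influence maximization in social networks: Why commit when you can adapt? arXiv:1604.08171.

[3] D. Golovin, A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. arXiv:1003.3967, revision of 2017.

[4] H. Esfandiari, A. Karbasi, V. Mirrokni. Adaptivity in adaptive submodularity. COLT 2021. arXiv:1911.03620.

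[5] H. Al-Thani, Y. Cui, V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.

[6] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

[7] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[8] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, S. Venkatasubramanian. On minimizing budget and time in influence propagation over social networks. Soc. Netw. Anal. Min., 2013.

[9] M. Aizenman, D. Barsky. Sharpness of the phase transition in percolation models. Comm. Math. Phys., 1987.

[10] M. Aizenman, H. Kesten, C. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. Comm. Math. Phys., 1987.

[11] D. Aldous. Brownian excursions, critical random graphs and the multiplicative coalescent. Ann. Probab., 1997.

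[12] G. Sadeh, E. Cohen, H. Kaplan. Sample complexity bounds for influence maximization. ITCS 2020.

[13] G. de Azevedo, U. Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973.

[14] F. Spitzer. A combinatorial lemma and its application to probability theory. Trans. Amer. Math. Soc., 1956.

[15] M. Dwass. The total progeny in a branching process and a related random walk. J. Appl. Probab., 1969.

[16] H. Kesten, B. Stigum. A limit theorem for multidimensional Galton–Watson processes. Ann. Math. Statist., 1966.

## Appendix A: Probabilistic Bounds

We use three classical facts.

- **Spitzer's formula [14].** A random walk $S_j$ with i.i.d. integrable steps and $S_0=0$ satisfies $\mathbb E\max_{0\le j\le m}S_j=\sum_{j=1}^m\mathbb E S_j^+/j$.
- **The Otter–Dwass formula [15].** The total size of $k$ independent Galton–Watson trees with $\mathrm{Poi}(\mu)$ offspring equals $j$ with probability $\frac kj\Pr[\mathrm{Poi}(\mu j)=j-k]$.
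- **The Kesten–Stigum theorem [16].** For bounded offspring of mean $\mu>1$, the size of generation $h$ divided by $\mu^h$ converges almost surely. The limit is almost surely positive on survival.

We also need the following maximal inequality.

**Lemma A.1.** *Consider a bounded number of sequential trials. Before trial $t$, the past determines $p_t,\delta_t\in[0,1]$. The success indicator $\xi_t$ has conditional mean $p_t$. Suppose that the trials stop at the $m$-th success at the latest, where $m\ge1$. Let $Z_t=\sum_{s\le t}(\xi_s-p_s)\delta_s$ with $Z_0=0$, and let $Z$ be its final value. Then*

$$\mathbb EZ=0,\qquad\mathbb EZ^2\le m,\qquad\mathbb E\max_t(-Z_t)\le D(m).$$

*Proof.* The process is a martingale, and $\mathbb EZ^2\le\mathbb E\sum p_t=\mathbb E\sum\xi_t\le m$.

For the last claim, let $E_1,E_2,\dots$ be independent exponential variables of mean one. Define

$$H_0=0,\qquad H_j=E_j+(H_{j-1}-1)^+,\qquad U_j(y)=\mathbb E(H_j-y)^+.$$

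Each $U_j$ is convex, and $U_j(y)=U_j(0)-y$ for $y\le0$. By induction, $H_j$ stochastically dominates $H_{j-1}$, so $U_{j-1}\le U_j$.

Fix $j\ge1$ and write $W=(H_{j-1}-1)^+$. Memorylessness of $E_j$ gives

$$U_j(y)=\mathbb E(W-y)^++\Pr[H_j>y]\ge U_{j-1}(y+1)-U_j'(y).\tag{2}$$

We claim that for all real $w$ and all $p,\delta\in[0,1]$,

$$p\,U_{j-1}(w+(1-p)\delta)+(1-p)\,U_j(w-p\delta)\le U_j(w).\tag{3}$$

The left side is convex in $\delta$, so it suffices to check the endpoints. For $\delta=0$, use $U_{j-1}\le U_j$. For $\delta=1$, put $y=w-p$. By (2) and convexity, the left side is at most $U_j(y)+pU_j'(y)\le U_j(y+p)$. This proves (3).

Let $L_t=\max_{s\le t}(-Z_s)$, and let $j_t$ be $m$ minus the number of successes so far. Put $Q_t=L_t+U_{j_t}(Z_t+L_t)$. Since $U_j$ has slope $-1$ on the negative axis,

$$Q_{t+1}=L_t+U_{j_{t+1}}(Z_{t+1}+L_t).$$

By (3), $Q_t$ is a supermartingale. As $Q_t\ge L_t$, we obtain $\mathbb E\max_t(-Z_t)\le Q_0=\mathbb EH_m$.

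It remains to compute $\mathbb EH_m$. Let $S_j=\sum_{l\le j}(E_l-1)$. Unrolling the recursion and reversing the order of the $E_l$ shows that $(H_{m-1}-1)^+$ has the law of $\max_{0\le j<m}S_j$. Moreover,

$$\mathbb ES_j^+=\int_j^\infty(x-j)\frac{x^{j-1}e^{-x}}{(j-1)!}\,dx=\frac{j^je^{-j}}{(j-1)!}.$$

Spitzer's formula now gives $\mathbb EH_m=D(m)$. ∎

## Appendix B: Proofs

We begin with the form of adaptive submodularity [3] that we need.

**Lemma B.1.** *Condition on a history $\mathcal H$ of the rounds before round $i$. Run any policy $\sigma$ from scratch on the same realization, with independent coins. Let $N_\sigma$ be its number of seeds, and let $Y$ be the number of nodes of $G_i$ that it activates. For $1\le t\le\infty$,*

$$\mathbb E[\min\{Y,t\}\mid\mathcal H]\le\mathbb E[N_\sigma\mid\mathcal H]\cdot\max_v\mathbb E\min\{I_i(v),t\}.$$

*Proof.* Just before $\sigma$ seeds a node $v$, let $U$ be the set of nodes activated neither in $\mathcal H$ nor by $\sigma$. No live edge enters $U$ from outside, and no edge inside $U$ has been observed. The nodes of $U$ that $v$ activates are therefore those it reaches in a fresh realization of $G[U]$, or none if $v\notin U$. Since $G[U]$ is a subgraph of $G_i$, their number truncated at $t$ has conditional mean at most the stated maximum. Sum over the seeds of $\sigma$ and use the subadditivity of $\min\{\cdot,t\}$. ∎

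**Proof of Lemma 3.2.** Monotonicity is clear, and subadditivity is the union bound. Since $f_i(1)=1$, we have $f_i(x)\le x$. For $\lambda>0$ we also have $f_i\le n_i/\kappa_i\le\eta_i/\lambda$.

If $\kappa_i=1$, then $f_i(x)=x$. Otherwise write $\kappa_i=\lambda n_i/\eta_i=k+\theta$, with $k$ an integer and $0\le\theta<1$. The roots miss a set of size $x$ with probability at most

$$(1-x/n_i)^k(1-\theta x/n_i)\le e^{-\lambda x/\eta_i}.$$

Hence $f_i(x)\ge(\eta_i/\lambda)(1-e^{-\lambda x/\eta_i})$. By concavity and monotonicity, this is at least $c_\lambda\min\{x,\eta_i\}$. ∎

**Proof of Lemma 3.3.** Explore round $i$ as follows. Start with $B=\{s_i\}$. While $G_i$ has an untested edge from $B$ to a node $x\notin B$, test one such edge, and add $x$ to $B$ if it is live. At the end, $|B|=X_i$. We regard each test as a trial, which succeeds if the edge is live.

Consider a test of an edge with head $x$ and probability $p$. Let $d$ be the conditional mean of $f_i(X_i)$ given that the edge is live, minus its conditional mean given that it is not. We claim that

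$$0\le d\le M_i.\tag{4}$$

To see this, fix all other edges. Making the tested edge live can only enlarge the cascade, and every added node is reachable from $x$ in $G_i-B$. Let $R$ be the number of nodes reachable from $x$ in that graph. By monotonicity and subadditivity, $f_i(X_i)$ increases by an amount in $[0,f_i(R)]$. No edge of $G_i-B$ has been tested, so the conditional mean of $f_i(R)$ is at most $F_i(x)\le M_i$. This proves (4).

The test changes the conditional mean of $f_i(X_i)/M_i$ by $(\xi-p)\,d/M_i$, where $\xi$ indicates success. Over the whole round, these changes sum to $(f_i(X_i)-F_i(s_i))/M_i$.

Concatenate the trials of all rounds, stopping at the $\eta$-th success or at the end of round $N$, whichever comes first. By (4), Lemma A.1 applies with $m=\eta$. The rounds before $N$ activate fewer than $\eta$ nodes, so all of their trials are included. Thus, in every outcome,

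$$\sum_{i<N}\frac{F_i(s_i)-f_i(X_i)}{M_i}\le\max_t(-Z_t).$$

Using $f_i(X_i)\le X_i$ and $F_N(s_N)\le M_N$, we get

$$\mathbb E\sum_{i\le N}\frac{F_i(s_i)}{M_i}\le\mathbb E\sum_{i<N}\frac{X_i}{M_i}+1+D(\eta).$$

The event $\{i\le N\}$ is determined before $s_i$ is chosen. Hence the left side is at least $\alpha\,\mathbb EN$. ∎

**Proof of Lemma 3.4.** Let $N^*$ be the number of seeds used by an optimal policy on the same realization. This policy always activates at least $\eta_i$ nodes of $G_i$. Lemma B.1 with $t=\eta_i$ gives

$$\eta_i\le\Delta_i\,\mathbb E[N^*\mid\mathcal H].\tag{5}$$

For $0<y<1$, let $R_y$ be the shortfall at the first round $i\le N$ with $\Delta_i<1/y$, or $0$ if there is no such round. The histories that lead to this first round are disjoint events. Summing (5) over them gives $\mathbb ER_y\le\mathrm{OPT}/y$, and clearly $R_y\le\eta$. Since $\Delta_i\ge1$,

$$\sum_{i<N}\frac{X_i}{\Delta_i}=\int_0^1\sum_{i<N}X_i\,\mathbf 1[\Delta_i<1/y]\,dy\le\int_0^1R_y\,dy.$$

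Taking expectations proves the first bound.

For the second bound, fix $y>0$ and consider a history at which $\eta_i/\Delta_i>y$ for the first time. Apply Lemma B.1 to the optimal policy cut off after $\lfloor y/2\rfloor$ seeds. This gives

$$\eta_i\Pr[N^*\le y/2\mid\mathcal H]\le\Delta_i\,y/2<\eta_i/2.$$

Therefore $\Pr[\max_{i\le N}\eta_i/\Delta_i>y]\le2\Pr[N^*>y/2]$. Integrating over $y$ gives $4\,\mathrm{OPT}$. ∎

**Proof of Theorem 3.1.** Lemmas 3.2 and 3.4 give $\mathbb E\sum_{i<N}X_i/M_i\le\Lambda(\mathrm{OPT})/c_\lambda$. Lemma 3.3 then yields the bound with $1+D(\eta)$.

Now let $\lambda>0$. Given the history and $s_i$, the mean of $f_i(X_i)$ is $F_i(s_i)$. Hence

$$\alpha\,\mathbb EN\le\mathbb E\sum_{i\le N}\frac{f_i(X_i)}{M_i}\le\mathbb E\sum_{i<N}\frac{X_i}{M_i}+\mathbb E\frac{\eta_N}{\lambda c_\lambda\Delta_N}.$$

By Lemma 3.4, the last term is at most $4\,\mathrm{OPT}/(1-e^{-\lambda})$. The statement about the one-root policy follows from (1). ∎

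**Proof of Theorem 3.5.** All upper bounds follow from Theorem 3.1, (1) and $\mathrm{OPT}\ge1$. We prove the lower bounds.

*Seeding a clique.* Consider a complete directed graph on $K$ nodes with edge probability $\mu/(K-1)$, where $\mu\ge1$. Let $K\to\infty$ with all other parameters fixed. After the removal of any bounded number of nodes, the spread of a seed, truncated at any fixed level, converges in law to the truncated size of a $\mathrm{Poi}(\mu)$ Galton–Watson tree.

Suppose we seed the clique until $m$ nodes are active. We use one initial seed, and one more whenever a round ends with exactly $j$ active nodes for some $1\le j<m$. By the Otter–Dwass formula, the expected number of seeds converges to

$$1+\sum_{j=1}^{m-1}\sum_{k\ge1}\frac kj\Pr[\mathrm{Poi}(\mu j)=j-k]=1+\sum_{j=1}^{m-1}\frac{\mathbb E(j-\mathrm{Poi}(\mu j))^+}{j}.\tag{6}$$

The sum defining $\mathbb E(j-\mathrm{Poi}(j))^+$ telescopes to $j\cdot j^je^{-j}/j!$, so (6) equals $D(m)$ when $\mu=1$. For $\mu>1$, write $\mathrm{Poi}(\mu j)$ as an independent sum $\mathrm{Poi}(j)+\mathrm{Poi}((\mu-1)j)$. This shows that (6) is at least $D(m)-(\mu-1)m$.

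*Part 1.* Use Example 2.1, in which $\mu=1$. A critical Poisson tree has infinite mean size. So for large $K$, as long as fewer than $\eta$ nodes are active, every inactive clique node has expected spread above $\eta$. Star nodes have spread at most $\eta$. The policy therefore seeds only the clique, and $\mathbb EN\to D(\eta)$, while $\mathrm{OPT}=1$.

*Part 2.* We first prove the bound $\Omega(\min\{1/\lambda,\sqrt\eta\})$, which is trivial unless $\lambda\le1/36$. Use the same star and a clique with $\mu=1/(1-3\lambda)\le1+6\lambda$. The survival probability $\zeta>0$ of the Poisson tree satisfies $1-\zeta=e^{-\mu\zeta}\le1/(1+\mu\zeta)$. Hence $\zeta\ge1-1/\mu=3\lambda$.

Let $K$ be large, and suppose that fewer than $\eta/2$ nodes are active. By the union bound, a star node lies in an mRR set with probability at most $\eta\kappa_i/n_i=\lambda\eta/\eta_i\le2\lambda$. For any fixed $x$, a clique node does so with probability at least $(\zeta-o(1))(1-e^{-\lambda x/\eta})$. This exceeds $2\lambda$ for large $x$ and $K$.

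The policy thus seeds the clique until at least $\eta/2$ nodes are active. Take $m=\min\{\lceil\eta/2\rceil,\lfloor(36\lambda)^{-2}\rfloor\}$. By (1) and (6),

$$\rho_\lambda(\eta)\ge\sqrt m/3-6\lambda m\ge\sqrt m/6.$$

The bound $\Omega(\ln\eta)$ comes from the textbook example for greedy set cover. Let $t=\lfloor\log_2\eta\rfloor-1$. Arrange elements in two rows and $t$ blocks, where block $j$ has $2^{j-1}$ columns. Add one node for each row and each block, with probability-one edges to its elements. Add a separate probability-one out-star on $\eta-2^{t+1}$ nodes. Then $\mathrm{OPT}\le3$.

The node of the largest remaining block always has larger spread than either row node. So an exact policy may take the blocks in decreasing order, taking the star at some point. After $\ell$ blocks, at most $\eta-2^{t-\ell+1}+\ell$ nodes are active. This is less than $\eta$ for $\ell\le t/2$, so the policy uses at least $t/2$ seeds.

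*Part 3.* Fix $q\in(0,1/4)$ and put $p=q(1-q)/c_\lambda<1$. Choose $z\in(1/2,1)$ so that percolation with parameter $z$ on the infinite binary tree survives with probability $p$. Let $\mu=2z$ and $h=\lceil\sqrt{\ln\eta}\rceil$. Asymptotics below are for $\eta\to\infty$. The network consists of:

- a set $U$ of $\eta$ nodes without outgoing edges;
- $\eta$ complete binary out-trees of height $h$, with edge probability $z$;
- an edge of probability $\mu^{-h/2}$ from every leaf to every node of $U$;
- one *decoy* for each block of a partition of $U$, with probability-one edges to its block.

The blocks are formed in order. Each takes $\lceil qu\rceil$ of the $u$ nodes not yet assigned.

By the Kesten–Stigum theorem, the top node of a tree reaches at least $\mu^{3h/4}$ leaves with probability $p-o(1)$. It then activates all of $U$, except with probability at most $\eta\exp(-\mu^{h/4})=o(1)$. Seeding the top nodes in turn is feasible, so $\mathrm{OPT}\le1/p+o(1)$.

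Suppose the greedy policy has seeded only an initial sequence of decoys, and that $u\ge4^h$ nodes of $U$ remain. It has used $O(\ln\eta)=o(u)$ seeds, so $\eta_i=(1-o(1))u$. Also $n_i\ge2^h\eta$, so $\kappa_i\to\infty$ and $\kappa_i/n_i\to0$. The probability that the roots miss $x$ given nodes lies between $(1-x/(n_i-\kappa_i))^{\kappa_i+1}$ and $e^{-\kappa_ix/n_i}$. Thus, uniformly for $x\le2u$,

$$f_i(x)=\frac u\lambda\left(1-e^{-\lambda x/u}\right)+o(u).$$

We now compare scores.

- A tree node of height below $h/4$ has expected spread at most $2^{h+1}+u\mu^{-h/4}=o(u)$, and hence score $o(u)$.
- A higher tree node reaches a leaf with probability at most $p+o(1)$. Its spread is at most $(1+o(1))u$ in that case and $o(u)$ otherwise. Its score is therefore at most $(pc_\lambda+o(1))u=(q(1-q)+o(1))u$.
- The next decoy has score at least $(q(1-q/2)-o(1))u$. No later decoy and no node of $U$ has a higher score.

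An exact policy may therefore seed the next decoy. This continues until $u<4^h$, which takes $(1-o(1))\ln\eta/\ln\frac1{1-q}$ rounds. Consequently,

$$\liminf_{\eta\to\infty}\frac{\rho_\lambda(\eta)}{\ln\eta}\ge\frac{q(1-q)}{c_\lambda\ln\frac1{1-q}}.$$

Letting $q\to0$ completes the proof. ∎

For Theorem 4.1, let the exact one-root policy continue past the target until all nodes are active. Then $M_i=\max_v\mathbb EI_i(v)$ is nonincreasing in $i$. It is at least $1$ while nodes remain, and we set it to $0$ afterwards. For $\tau>0$, define:

- $T(\tau)$, the first round with $M_i\le\tau$;
- $A(\tau)$, the number of nodes active before that round;
- $r(\tau)=\mathbb E(\eta-A(\tau))^+$.

**Lemma B.2.** *Suppose that some policy has expected spread $a$ and uses $b$ seeds in expectation. Put $u=(a-\eta)/\tau-b$. Then*

$$\frac{r(\tau)}\tau\le\frac{\sqrt{\eta+u^2}-u}2.$$

*Proof.* For a node set $C$, let $V(C)$ be $|C|$ plus the maximum of $\mathbb E[\text{spread}-\tau\cdot\text{seeds}]$ over all policies on $G-C$. Then $V(\emptyset)\ge a-\tau b=\eta+\tau u$.

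Let $C'$ be obtained from $C$ by adding the cascade of one node in $G-C$. We claim that

$$V(C)\le\mathbb EV(C')\le V(C)+\tau.\tag{7}$$

The upper bound holds because a policy may start by seeding that node. For the lower bound, observe the extra cascade and then simulate the optimal policy for $C$, skipping seeds that are already active. Edges into $C'$ that the simulation needs can be sampled privately. The final active set is no smaller, and the number of seeds is no larger.

Explore the greedy cascades as in the proof of Lemma 3.3. During a round, let $V_t$ be the conditional mean of $V$ evaluated at the active set at the end of that round. By (7), starting a new round does not decrease $V_t$.

Consider a test of an edge with head $x$, and let $C$ be the active set at the end of the round if this edge is not live. Given $C$, the edges of $G-C$ are fresh. Making the edge live changes nothing if $x\in C$, and otherwise adds the cascade of $x$ in $G-C$. By (7), the two outcomes of the test give values of $V_t$ that differ by an amount in $[0,\tau]$.

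Stop at the $\eta$-th success or just before round $T(\tau)$, whichever comes first. At that time $V_t\ge\eta+\tau u+\tau Z$, where $Z$ is as in Lemma A.1 with $m=\eta$.

If $A(\tau)<\eta$, we stopped just before round $T(\tau)$. By Lemma B.1, no policy on the residual graph then gains more than $\tau$ per seed in expectation, so $V_t=A(\tau)$. Hence $(\eta-A(\tau))^+\le\tau(-Z-u)^+$ in every outcome. Finally,

$$\mathbb E(-Z-u)^+=\tfrac12\left(\mathbb E|Z+u|-u\right)\le\tfrac12\left(\sqrt{\eta+u^2}-u\right).\qquad∎$$

**Proof of Theorem 4.1.** Write $\Lambda=\Lambda(k)$ and $b=(1+\varepsilon)\Lambda+\sqrt\eta$. If the complete greedy run uses at most $b$ seeds in expectation, we are done. Otherwise there is a value $\tau_0\ge1$ such that

$$\mathbb E\,\#\{i:M_i>\tau_0\}\le b\le\mathbb E\,\#\{i:M_i\ge\tau_0\}.$$

Mix the two corresponding stopping rules to obtain a policy $\sigma_0$ that uses exactly $b$ seeds in expectation. Let $a$ be its expected spread.

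*Step 1: $\sigma_0$ exceeds the target on average.* Apply Lemma B.1 with $t=\infty$ to the policy in the hypothesis. This gives $\eta-\mathbb EA(\tau)\le\min\{\eta,k\tau\}$. The conditional mean of $X_i$ is $M_i$, so summing over the rounds of $\sigma_0$ gives

$$b=\mathbb E\sum_i\frac{X_i}{M_i}=\int_0^{1/\tau_0}\bigl(a-\mathbb EA(1/y)\bigr)\,dy\le\frac{a-\eta}{\tau_0}+\Lambda.\tag{8}$$

*Step 2: bounds on the shortfall.* The bound in Lemma B.2 decreases with $u$. The policy in the hypothesis has $u\ge-k$, so for every $\tau$,

$$r(\tau)/\tau\le k+\sqrt\eta/2.\tag{9}$$

Now let $\tau=\tau_0/x$ with $x\ge4/\varepsilon$, and apply Lemma B.2 to $\sigma_0$. By (8) and the inequality $b-\Lambda\ge\varepsilon b/2$,

$$u\ge(b-\Lambda)x-b\ge(b-\Lambda)x/2\ge x\sqrt\eta/2.$$

Therefore

$$r(\tau)/\tau\le\eta/(4u)\le\sqrt\eta/(2x).\tag{10}$$

*Step 3: counting seeds.* The expected number of rounds before $T(\tau_0)$ is at most $b$. If the target has not been reached by then, apply Lemma 3.3 to the residual instance; its proof also covers a shortfall of one. Since $D$ is increasing,

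$$\mathbb EN\le b+1+D(\eta)+\mathbb E\sum_{T(\tau_0)\le i<N}\frac{X_i}{M_i}.$$

Writing $1/M_i=\int_0^1\mathbf 1[M_i\le1/y]\,dy$ bounds the last expectation by

$$\int_0^1r(\min\{\tau_0,1/y\})\,dy=\frac{r(\tau_0)}{\tau_0}+\int_1^{\tau_0}\frac{r(\tau_0/x)}{\tau_0/x}\,\frac{dx}x.$$

Use (9) for the first term and for $x\le4/\varepsilon$, and use (10) for larger $x$. The right side is then at most

$$\left(1+\ln\frac4\varepsilon\right)\left(k+\frac{\sqrt\eta}2\right)+\frac{\sqrt\eta}8.$$

The theorem follows from (1) and the inequality $1+\sqrt{2/\pi}+1/8<2$. ∎
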